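# Minimal Metrics at Long Range: No Fair Model Separates Individuals Much Better than Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual fairness requires similar individuals to receive similar outcomes. We ask how similar it forces the outcomes of *dissimilar* individuals to be. Equivalently, how large can the minimal metric of a fair model be? We first observe that the Laplace and Gaussian mechanisms of Yeom and Fredrikson, although both certified as minimal, behave in opposite ways at long range. We then prove that the Gaussian mechanism is optimal up to a universal constant. In high dimension, every model that is fair under an $L^2$ metric leaves an overlap of $\Omega(e^{-\pi r^2/4}/(1+r))$ between the outcomes of some two individuals at distance at least $r$, and Gaussian smoothing matches this for all pairs. The proof rests on a new dimension-free inequality between the volume, perimeter and heat content of a set.

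## 1 Introduction

A model that ignores its input is perfectly fair, so a fairness mechanism should also be judged by the distinctions it preserves. Yeom and Fredrikson [2020] make an arbitrary model individually fair by adding noise to its input. To argue that the noise is not excessive, they show that the target metric is *minimal* among weighted $L^1$ or $L^2$ metrics. This property is witnessed by individuals who are arbitrarily close together, whereas accuracy depends on individuals who are far apart. Could a different noise, or a different mechanism altogether, be equally fair and much better at telling such individuals apart?

In Section 4, we take the minimal metric of a smoothing distribution among *all* metrics, and we call one minus this metric the *overlap*. At any fixed distance $r$, the worst-case overlap of Laplace smoothing tends to 1 as the dimension $d$ grows. The overlap of Gaussian smoothing is, in every dimension,
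$$\Psi(r)=\operatorname{erfc}(\sqrt\pi\,r/2)=\Theta\big(e^{-\pi r^2/4}/(1+r)\big).$$

Section 5 contains the main result. Every model that is fair under the $L^2$ metric has overlap at least a universal constant times $\Psi(r)$, once $d\ge48(r^2+1)^3$. The model need not come from additive noise, and its outcome space is arbitrary. Thus both the exponent $\pi/4$ and the factor $1/r$ are optimal. We also show that the exponent is optimal exactly when $r^2=o(d)$, and that the universal constant cannot be 1.

In Section 6, we prove the geometric fact behind this result. A Gaussian step from a uniformly random point of a set lands in the set with at least a constant fraction of the probability that it would for a high-dimensional ball of the same surface-to-volume ratio. We replace the set by one of bounded mean curvature, apply a monotonicity formula to the new boundary, and transfer the estimate back.

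## 2 Related Work

Individual fairness is due to Dwork et al. [2012]. Yeom and Fredrikson [2020] enforce it with the randomized smoothing of Cohen et al. [2019], and Peychev et al. [2022] use smoothing to certify fair representations. Work on the best choice of noise mostly constrains the size of the noise. Yang et al. [2020] optimize the shape of its level sets for given volumes, and Awan and Ramasethu [2023] bound how concentrated private noise can be. Dong et al. [2021] use the Cramér–Rao inequality to show that Gaussian noise has the least variance within a class of high-dimensional private mechanisms. We place no constraint on the size or regularity of the noise.

The closest earlier results come from two other areas. Ledoux [1994a] bounds the heat that a set loses in a short time by its perimeter. Spectral arguments extend such estimates to long times, as in proofs of Buser's inequality [Ledoux, 1994b; De Ponti and Mondino, 2021] and the log-convexity bound for locality-sensitive hashing of O'Donnell et al. [2014]. In our setting, this method gives an overlap of order at least
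$$\max_{0<\theta<1}(1-\theta)^{r^2/\theta^2}\approx e^{-2.46r^2}\qquad(r\ge1).$$
This is the best earlier bound that we know of, and it is roughly the cube of the truth.

Our proof borrows several tools. We regularize sets with the functional studied by Chan and Esedoğlu [2005] and Allard [2007], and we vary its parameter in the spirit of Barozzi [1994]. Lemma 8 is the monotonicity formula of Allard [1972], written with the Gaussian weight of Huisken [1990]. To our knowledge, the transfer from boundary to volume in Lemma 10 and the resulting Theorem 4 are new.

## 3 Background

Let $\mathcal Y$ be a measurable space, let $\Delta(\mathcal Y)$ be the set of probability distributions on it, and let $D_{\Delta(\mathcal Y)}$ be the total variation distance.

**Definition 1 (Individual fairness).** A model $h:\mathbb R^d\to\Delta(\mathcal Y)$ is *fair* under a metric $D$ if $D_{\Delta(\mathcal Y)}(h(x_1),h(x_2))\le D(x_1,x_2)$ for all $x_1,x_2$.

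Metrics may vanish on distinct points. Rescaling the coordinates turns a weighted $L^p$ metric with positive weights into the standard one, so we take all weights to be 1. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 2 (Randomized smoothing).** Let $g$ be a probability density on $\mathbb R^d$, and let $f$ be a measurable classifier with finitely many labels. The *smoothed model* $h_{f,g}$ sends $x$ to the law of $f(x+t)$, where $t\sim g$. We call $g$ *fair* under $D$ if every $h_{f,g}$ is.

We use the following consequence of [Abramowitz and Stegun, 1964, 7.1.13]. For $z\ge0$,
$$\frac{2}{\sqrt\pi}\,\frac{e^{-z^2}}{z+\sqrt{z^2+2}}\le\operatorname{erfc}(z)\le\frac{2}{\sqrt\pi}\,\frac{e^{-z^2}}{z+\sqrt{z^2+1}}.\tag{1}$$

For a set $E\subseteq\mathbb R^d$, let $|E|$ be its volume and $P(E)$ its perimeter. When $P(E)<\infty$, we write $\nabla 1_E=-n\sigma$, where $\sigma$ is the surface measure, of total mass $P(E)$, and $n$ is the outer unit normal. We need five standard facts [Maggi, 2012, Chapters 12–18].

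- **(F1)** A sequence of sets with bounded perimeters has a subsequence that converges in $L^1_{\rm loc}$. Perimeter is lower semicontinuous under this convergence.
- **(F2)** For $\sigma$-almost every $y$, the measures $S\mapsto\rho^{1-d}\sigma(y+\rho S)$ converge vaguely, as $\rho\to0$, to the area measure of a hyperplane through the origin.
- **(F3)** If $\phi_\varepsilon$ is the flow of a smooth compactly supported vector field $X$, then $P(\phi_\varepsilon(E))=P(E)+\varepsilon\int(\operatorname{div}X-n\cdot(\nabla X)n)\,d\sigma+O(\varepsilon^2)$.
- **(F4)** If $F$ is a bounded smooth open set and $\sigma(\partial F)=0$, then $P(E\setminus F)=P(E)-\sigma(F)+\mathcal H^{d-1}(E^{(1)}\cap\partial F)$, where $E^{(1)}$ is the set of density points of $E$.
- **(F5)** For nonnegative $u\in W^{1,1}$, we have $\int_0^\infty P(\{u>\ell\})\,d\ell=\int\|\nabla u\|$. If $u$ is also smooth, then $\int_0^\infty\mathcal H^{d-1}(S\cap\{u=\ell\})\,d\ell=\int_S\|\nabla u\|$ for every Borel set $S$.

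## 4 Minimal Metric of a Smoothing Distribution

Yeom and Fredrikson [2020, Theorem 1] show that the minimal metric of a model $h$, among all metrics, is $D_{\Delta(\mathcal Y)}(h(x_1),h(x_2))$. For smoothing distributions, they minimize only over weighted $L^p$ metrics. Theorem 1 removes this restriction. Let $h_g$ be the model that sends $x$ to the law of $x+t$ with $t\sim g$.

**Theorem 1.** *A density $g$ is fair under $D$ if and only if $h_g$ is. The unique minimal metric under which $g$ is fair is*
$$D_g(x_1,x_2)=1-\int\min\{g(z-x_1),g(z-x_2)\}\,dz.$$

*Proof.* The right-hand side is the total variation distance between $h_g(x_1)$ and $h_g(x_2)$. Applying $f$ cannot increase this distance, and the classifier $f(z)=1[g(z-x_1)>g(z-x_2)]$ preserves it. Hence $g$ is fair under $D$ exactly when $D\ge D_g$. ∎

**Definition 3 (Overlap).** The *overlap* of a model $h$ at two points is
$$\kappa_h(x_1,x_2)=1-D_{\Delta(\mathcal Y)}(h(x_1),h(x_2)).$$
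Its overlap at distance $r$ is $\kappa_h(r)=\sup\{\kappa_h(x_1,x_2):D(x_1,x_2)\ge r\}$. We write $\kappa_g$ for $\kappa_{h_g}$.

Overlap measures lost utility. Suppose that $x_1$ and $x_2$ are equally likely and have different correct labels. The best mean confidence that any $h_{f,g}$ assigns to the correct label is then $1-\kappa_g(x_1,x_2)/2$.

**Theorem 2.**

1. *The Gaussian distribution $N(0,I/2\pi)$ is fair under $L^2$, with $\kappa_g(r)=\Psi(r)$.*
2. *For $p\in\{1,2\}$, the Laplace density $g\propto e^{-2\|t\|_p}$ has $\kappa_g(r)\ge1-r/\sqrt d$ under $L^p$.*
3. *The uniform distribution on a unit cube is fair under $L^1$, with $\kappa_g(r)\le e^{-r}$.*

*Proof.* For the Gaussian, projecting onto $v$ gives $D_g(0,v)=\operatorname{erf}(\sqrt\pi\|v\|/2)\le\|v\|$.

For the Laplace density,
$$D_g(0,v)\le\tfrac12\int|v\cdot\nabla g|=\mathbb E\,\big|v\cdot\nabla\|t\|_p\big|.$$
If $p=2$, the gradient is uniform on the sphere, so this is at most $\|v\|/\sqrt d$. If $p=1$, the gradient consists of independent signs, so this is at most $\|v\|$, and we take $v=(r/d,\dots,r/d)$.

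For the cube, $\kappa_g(0,v)=\prod_i(1-|v_i|)_+$, which lies between $1-\|v\|_1$ and $e^{-\|v\|_1}$. ∎

The $L^1$ metric is minimal for Laplace smoothing in the sense of Yeom and Fredrikson, yet uniform noise is equally fair and has far smaller overlap. So minimality in that sense does not rule out a much better mechanism. We show next that Gaussian smoothing has no such competitor.

## 5 Optimality of Gaussian Smoothing

A fair model tailored to one pair at distance at least 1 can separate that pair perfectly. We therefore begin by averaging over pairs.

### 5.1 Random Pairs

**Theorem 3 (Overlap of fair models).** *Let $d\ge1$ and $r,\tau>0$, and let $h$ be fair under the $L^2$ metric. If $x\sim N(0,\tau^2I)$ and $v\sim N(0,r^2I/d)$ are independent, then*
$$\mathbb E\,\kappa_h(x,x+v)\ge10^{-4}\,\Psi(r+r/\tau).$$

The proof applies the following inequality, which we establish in Section 6, to the level sets of the model. Let $w_s(x)=(4\pi s)^{-d/2}e^{-\|x\|^2/4s}$ be the density of $N(0,2sI)$, and define the *heat content*
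$$Q_A(s)=\int_A\int_Aw_s(x-y)\,dx\,dy.$$

**Theorem 4 (Heat content).** *For every $A\subseteq\mathbb R^d$ of finite volume and perimeter, and all $s,\Lambda>0$,*
$$\Lambda|A|\le\sqrt s\,P(A)+2800\,e^{\Lambda^2/4}Q_A(s).\tag{2}$$

To optimize over $\Lambda$, we use the following implication for $\eta,k\ge0$:
$$\Lambda\le\eta+2800\,e^{\Lambda^2/4}k\ \text{ for all }\Lambda>0\quad\Longrightarrow\quad k\ge\frac{\operatorname{erfc}(\eta/2)}{4300}.\tag{3}$$
Indeed, taking $\Lambda=\sqrt{\eta^2+4}$ and applying (1) gives
$$k\ge\frac{4e^{-\eta^2/4}}{2800e\,(\eta+\sqrt{\eta^2+4})}\ge\frac{\sqrt\pi}{2800e}\operatorname{erfc}(\eta/2).$$
For $|A|>0$, Theorem 4 therefore yields
$$\frac{Q_A(s)}{|A|}\ge\frac1{4300}\operatorname{erfc}\Big(\frac{\sqrt s\,P(A)}{2|A|}\Big).$$
For balls of fixed surface-to-volume ratio, the left-hand side tends to this same erfc as $d\to\infty$; compare Gneiting [1999]. Only the constant can be improved.

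*Proof of Theorem 3.* First suppose that $\mathcal Y$ is finite, and write $h_y(x)$ for the probability of outcome $y$. These functions are Lipschitz. At almost every $x$ they are all differentiable, and fairness gives $\frac12\sum_y|z\cdot\nabla h_y(x)|\le\|z\|$ for every $z$. Averaging over $z\sim N(0,I)$, we obtain
$$\sum_y\|\nabla h_y(x)\|\le\sqrt{2\pi d}.$$

Let $\varphi$ be the density of $N(0,\tau^2I)$, and put $u_y=\varphi h_y$ and $s=r^2/2d$. Then $\sum_y\int u_y=1$. Since $\int\|\nabla\varphi\|\le\sqrt d/\tau$,
$$\sqrt s\sum_y\int\|\nabla u_y\|\le\sqrt\pi\,r+\frac r{\sqrt2\,\tau}\le\eta,\qquad\text{where }\eta=\sqrt\pi\,(r+r/\tau).$$
Apply (2) to the sets $\{u_y>\ell\}$, integrate over $\ell>0$ using (F5), and sum over $y$. The result is the hypothesis of (3), with
$$k=\iint w_s(x-x')\sum_y\min\{u_y(x),u_y(x')\}\,dx\,dx'.$$
Hence $k\ge\Psi(r+r/\tau)/4300$. The sum in the integrand is at most $(\varphi(x)+\varphi(x'))\,\kappa_h(x,x')$. By symmetry, $k\le2\,\mathbb E\,\kappa_h(x,x+v)$, which proves the claim.

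For general $\mathcal Y$, choose for each pair of rational points an event that attains the total variation distance between their outputs. Let $h^{(j)}$ report only which of the first $j$ events occur. Each $h^{(j)}$ is fair and has finitely many outcomes. The functions $\kappa_{h^{(j)}}$ converge to $\kappa_h$ on rational pairs, and hence everywhere, because all of them are 1-Lipschitz in each argument. Dominated convergence completes the proof. ∎

### 5.2 Pairs at a Given Distance

Let $\kappa_d^*(r)$ be the infimum of $\kappa_h(r)$ over all models on $\mathbb R^d$ that are fair under $L^2$. The model may depend on $r$.

**Theorem 5 (Optimal overlap).**

1. *There is a universal $c>0$ such that $c\,\Psi(r)\le\kappa_d^*(r)\le\Psi(r)$ whenever $d\ge48(r^2+1)^3$.*
2. *Let $r\to\infty$, with $d$ depending on $r$. Then $\kappa_d^*(r)=e^{-(\pi/4+o(1))r^2}$ if and only if $d/r^2\to\infty$.*

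*Proof.* The upper bound $\Psi(r)$ comes from Theorem 2. For the lower bounds, let $\rho>r$ and $v\sim N(0,\rho^2I/d)$. The inequality $\Pr[\chi_d^2\le d-2\sqrt{du}]\le e^{-u}$ of Laurent and Massart [2000] bounds the probability that $\|v\|<r$. Applying Theorem 3 with $\rho$ in place of $r$ and letting $\tau\to\infty$, we get
$$\kappa_d^*(r)\ge10^{-4}\,\Psi(\rho)-\exp\Big(-\frac d4\Big(1-\frac{r^2}{\rho^2}\Big)^2\Big).\tag{4}$$

For the first claim, take $\rho^2=r^2+1$. Since $\rho\ge1$, (1) gives $\Psi(\rho)\ge0.44\,e^{-\pi\rho^2/4}/\rho\ge e^{-2\rho^2}$. The last term of (4) is at most
$$e^{-12\rho^2}\le e^{-10}\Psi(\rho)\le\tfrac12\,10^{-4}\,\Psi(\rho).$$
By (1), the ratio $\Psi(\rho)/\Psi(r)$ is bounded below by a positive universal constant, and the claim follows.

For the second claim, suppose that $d/r^2\to\infty$. Take $\rho=(1+\varepsilon)r$ for any fixed $\varepsilon>0$. The last term of (4) is then negligible, which gives the stated exponent.

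Conversely, let $g$ be uniform on a ball of radius $R=\sqrt{(d+1)/2\pi}$. A shift by $v$ uncovers a volume of at most $\|v\|$ times the area of a central section. Therefore
$$D_g(0,v)\le\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\,\frac{\|v\|}R\le\|v\|,$$
where we used $\Gamma(a+\frac12)\le\sqrt a\,\Gamma(a)$. So $g$ is fair.

If two such balls have centers at distance at least $r$, their intersection is empty or lies in a ball of radius $\sqrt{R^2-r^2/4}$. Thus
$$\kappa_g(r)\le(1-u)_+^{d/2},\qquad\text{where }u=\frac{\pi r^2}{2(d+1)}.$$
Suppose that $d/r^2$ stays bounded along a subsequence, so that $u$ stays away from 0. When $u\ge1$, the overlap is 0. When $u<1$, we have $d\to\infty$ and
$$\log\kappa_g(r)\le-\frac{\pi r^2}4\cdot\frac d{d+1}\Big(1+\frac u2\Big).$$
In both cases the stated exponent fails. ∎

At short range, Gaussian smoothing is not exactly optimal. It is beaten by the random projections that Datar et al. [2004] use for hashing.

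**Theorem 6.** *There is an $r_0>0$ such that $\kappa_d^*(r)<\Psi(r)$ for all $d$ and all $0<r<r_0$.*

*Proof.* Let $h(x)$ be the law of $(a,\,a\cdot x+U)$, where $a\sim N(0,\pi I/2)$ and $U$ is independent and uniform on $[0,1]$. For two points that differ by $v$, the total variation distance is
$$\mathbb E\min\{|a\cdot v|,1\}\le\mathbb E|a\cdot v|=\|v\|,$$
so $h$ is fair. Since $\min\{z,1\}\ge z-z^4$ for $z\ge0$, we have $\kappa_h(r)\le1-r+\frac34\pi^2r^4$. On the other hand, $\Psi(r)=1-r+\pi r^3/12+O(r^5)$. ∎

We do not know whether the constant in Theorem 5 can be taken to approach 1 as $r\to\infty$.

## 6 Heat Content and Perimeter

It remains to prove Theorem 4. Fix a set $A$ of finite volume and perimeter. After rescaling space by $\sqrt s$, it suffices to prove (2) for $s=1$.

### 6.1 Heat Flow

For a finite nonnegative measure $\nu$, let $T_s\nu=w_s*\nu$ and
$$Q_\nu(s)=\int T_s\nu\,d\nu=\|T_{s/2}\nu\|_{L^2}^2=(2\pi)^{-d}\int e^{-s\|\xi\|^2}|\hat\nu(\xi)|^2\,d\xi.$$
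We identify a set with the Lebesgue measure restricted to it. The last expression shows that $Q_\nu$ is log-convex and that $-Q_\nu'(s)=\|\nabla T_{s/2}\nu\|_{L^2}^2$. Define
$$N(\nu)=\sqrt{Q_\nu(1)},\qquad\omega(\nu)=\sqrt{-Q_\nu'(1)/Q_\nu(1)}\quad(\nu\ne0).$$
The quantity $N$ is monotone and subadditive, and the Cauchy–Schwarz inequality gives
$$\int T_1\nu\,d\nu'\le N(\nu)N(\nu').\tag{5}$$
The first part of the next lemma is the inequality of Ledoux [1994a].

**Lemma 7.** *Let $E$ have finite volume.*

1. *If $P(E)<\infty$, then $\int_{E^c}T_s1_E=|E|-Q_E(s)\le\sqrt{s/\pi}\,P(E)$.*
2. *If $|E|>0$, then $N(E)^2\le|E|\,e^{-\omega(E)^2}$.*
3. *For $\nu\ne0$, we have $\int_E\|\nabla T_1\nu\|\le\omega(\nu)N(\nu)N(E)$.*

*Proof.* For the first part, use
$$|E|-Q_E(s)=\frac12\int w_s(v)\,|E\triangle(E+v)|\,dv,\tag{6}$$
together with $|E\triangle(E+v)|\le\int|v\cdot n|\,d\sigma$ and $\int w_s(v)|v\cdot n|\,dv=2\sqrt{s/\pi}$.

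For the second part, log-convexity gives $-(\log Q_E)'\ge\omega(E)^2$ on $(0,1]$, and $Q_E(0^+)=|E|$.

For the third part, let $Z$ be the unit vector in the direction of $\nabla T_1\nu$ on $E$. Set $Z=0$ outside $E$ and wherever this gradient vanishes. Then
$$\int_E\|\nabla T_1\nu\|=\int T_{1/2}Z\cdot\nabla T_{1/2}\nu.$$
Since $\|T_{1/2}Z\|\le T_{1/2}1_E$ pointwise, the Cauchy–Schwarz inequality finishes the proof. ∎

### 6.2 Regularizing the Set

For $\lambda>0$, let
$$J(\lambda)=\min_E\big\{P(E)+\lambda|E\triangle A|\big\}.$$
The minimum is attained, by (F1) and Fatou's lemma. Fix a minimizer $E=E_\lambda$ with surface measure $\sigma$, and put
$$B=E\setminus A,\qquad C=E\cap A.$$
Comparison with the empty set gives $|B|\le|C|$. In particular, $|E|\le2|C|<\infty$.

The boundary of $E$ has mean curvature at most $\lambda$ in absolute value, in a weak sense. This limits how quickly heat can leave it.

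**Lemma 8 (Monotonicity).** *If $P(E)>0$, then*
$$\omega(\sigma)^2\le\frac{\lambda^2}4+\frac12\qquad\text{and}\qquad P(E)\le\sqrt{4\pi}\,e^{\lambda^2/4}N(\sigma)^2.$$

*Proof.* By minimality, $P(E)\le P(F)+\lambda|E\triangle F|$ for every set $F$. We take $F=\phi_\varepsilon(E)$, with $X$ and $\phi_\varepsilon$ as in (F3).

For smooth $u$, integration along the flow gives
$$\int|u\circ\phi_{-\varepsilon}-u|\le\big(|\varepsilon|+O(\varepsilon^2)\big)\int|X\cdot\nabla u|,$$
where the implied constant depends only on $X$. Applying this to mollifications of $1_E$ and passing to the limit, we get
$$|E\triangle F|\le\big(|\varepsilon|+O(\varepsilon^2)\big)\int|X\cdot n|\,d\sigma.$$
Letting $\varepsilon\to0$ from below in (F3) now yields
$$\int\big(\operatorname{div}X-n\cdot(\nabla X)n\big)\,d\sigma\le\lambda\int|X\cdot n|\,d\sigma.\tag{7}$$
Because $\sigma$ is finite, a cutoff extends (7) to smooth fields for which $X$ and $\nabla X$ vanish at infinity.

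Fix $y$ and $s$. Write $w=w_s(x-y)$ and $\alpha=(x-y)\cdot n(x)/2s$, and take $X=-\nabla w$. Since $\Delta w=\partial_sw$,
$$X\cdot n=\alpha w,\qquad\operatorname{div}X-n\cdot(\nabla X)n=-\partial_sw+\Big(\alpha^2-\frac1{2s}\Big)w.$$
Substituting into (7) and using $\lambda|\alpha|-\alpha^2\le\lambda^2/4$, we obtain
$$-\partial_sT_s\sigma(y)\le\Big(\frac{\lambda^2}4+\frac1{2s}\Big)T_s\sigma(y).\tag{8}$$
Integrating (8) against $d\sigma(y)$ at $s=1$ proves the first claim.

Inequality (8) also says that $\sqrt{4\pi s}\,e^{\lambda^2s/4}\,T_s\sigma(y)$ is nondecreasing in $s$. By (F2) with $\rho=\sqrt s$, its limit as $s\to0$ is at least 1 for $\sigma$-almost every $y$. Hence $T_1\sigma(y)\ge e^{-\lambda^2/4}/\sqrt{4\pi}$ for such $y$. Integrating against $d\sigma(y)$ proves the second claim. ∎

### 6.3 From the Boundary Back to the Set

Lemma 8 concerns the boundary of $E$, whereas we need a statement about the volume of $A$. The two are linked by the fact that deleting part of $E$ cannot lower its cost.

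**Lemma 9.** *If $\nu\ne0$ is a finite nonnegative measure and $q=T_1\nu$, then*
$$\int q\,d\sigma+\lambda\int_Bq\le N(\nu)\Big[\lambda N(A)+\omega(\nu)\big(N(A)+N(B)\big)\Big].$$

*Proof.* The function $q$ is smooth and tends to 0 at infinity. By Sard's theorem, for almost every $\ell>0$ the set $F=\{q>\ell\}$ is bounded and smooth. For all but countably many $\ell$, we also have $\sigma(\{q=\ell\})=0$. Comparing $E$ with $E\setminus F$ and using (F4), we get
$$\sigma(F)+\lambda|B\cap F|\le\lambda|C\cap F|+\mathcal H^{d-1}(E^{(1)}\cap\partial F).$$
Integrating over $\ell$ with (F5) gives
$$\int q\,d\sigma+\lambda\int_Bq\le\lambda\int_Cq+\int_E\|\nabla q\|.$$
Now apply (5) and part 3 of Lemma 7, noting that $N(C)\le N(A)$ and $N(E)\le N(A)+N(B)$. ∎

The remaining obstacle is $B$, the part of $E$ that lies outside $A$. We show that it is either controlled by $A$ or loses heat too quickly to matter.

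**Lemma 10.** *If $\lambda\ge\sqrt\pi$, then $P(E_\lambda)\le700\,\lambda^2e^{\lambda^2/4}Q_A(1)$.*

*Proof.* Assume that $P(E)>0$, and write $a=N(A)$, $b=N(B)$ and $S=N(\sigma)$. Since $\lambda^2\ge\pi$, Lemma 8 gives $\omega(\sigma)\le0.64\lambda$. Lemma 9 with $\nu=\sigma$ then gives
$$S\le\lambda a+0.64\lambda(a+b).\tag{9}$$
We claim that $S\le14\lambda a$. This follows at once from (9) if $|B|=0$. Otherwise there are two cases.

*Case 1: $\omega(B)\le0.9\lambda$.* Lemma 9 with $\nu=B$ gives $\lambda b\le\lambda a+0.9\lambda(a+b)$, so $b\le19a$. By (9), $S\le13.8\lambda a$.

*Case 2: $\omega(B)>0.9\lambda$.* We first bound the volume of $B$. By part 1 of Lemma 7 and the inclusions $C\subseteq E$ and $C\subseteq A$,
$$|C|-\frac{P(E)}{\sqrt{2\pi}}\le\int_ET_{1/2}1_C\le a\sqrt{|E|}\le a\sqrt{2|C|}\le a^2+\frac{|C|}2.$$
Together with Lemma 8, this gives
$$|B|\le|C|\le2a^2+\sqrt{2/\pi}\,P(E)\le2a^2+\sqrt8\,e^{\lambda^2/4}S^2.$$
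By part 2 of Lemma 7, $b^2\le|B|e^{-0.81\lambda^2}$. Since $2e^{-0.81\pi}<1$, it follows that
$$b\le a+8^{1/4}e^{-0.28\lambda^2}S.$$
The function $0.64\cdot8^{1/4}\lambda e^{-0.28\lambda^2}$ is decreasing for $\lambda\ge\sqrt\pi$, and its value at $\sqrt\pi$ is $0.791\ldots$. Thus (9) gives $S\le2.28\lambda a+0.8S$, so $S\le11.4\lambda a$.

This proves the claim. The lemma follows from Lemma 8, because $14^2\sqrt{4\pi}<700$. ∎

Finally, we integrate over $\lambda$. The ratio $J(\lambda)/\lambda$ starts above $|A|-Q_A(1)$ and ends below $P(A)/\Lambda$, and Lemma 10 limits how quickly it can fall.

*Proof of Theorem 4.* If $\Lambda\le\sqrt\pi$, part 1 of Lemma 7 gives $\Lambda|A|\le P(A)+\sqrt\pi\,Q_A(1)$, which implies (2). So assume that $\Lambda>\sqrt\pi$.

The function $J$ is finite and is a minimum of affine functions, so it is concave and locally Lipschitz. The affine function belonging to $E_\lambda$ touches $J$ from above at $\lambda$. Hence, wherever $J$ is differentiable, $J'(\lambda)=|E_\lambda\triangle A|$. By Lemma 10, for almost every $\lambda\ge\sqrt\pi$,
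$$-\frac{d}{d\lambda}\,\frac{J(\lambda)}\lambda=\frac{P(E_\lambda)}{\lambda^2}\le700\,e^{\lambda^2/4}Q_A(1).\tag{10}$$

At the upper endpoint, comparison with $A$ gives $J(\Lambda)\le P(A)$. At the lower endpoint, let $E=E_{\sqrt\pi}$. Since $|A\triangle(A+v)|\le2|E\triangle A|+|E\triangle(E+v)|$, identity (6) and part 1 of Lemma 7 give
$$|A|-Q_A(1)\le|E\triangle A|+\frac{P(E)}{\sqrt\pi}=\frac{J(\sqrt\pi)}{\sqrt\pi}.$$
Integrating (10) from $\sqrt\pi$ to $\Lambda$, we conclude that
$$
\begin{aligned}
|A|-\frac{P(A)}\Lambda&\le\Big(1+700\int_{\sqrt\pi}^\Lambda e^{\lambda^2/4}\,d\lambda\Big)Q_A(1)\\
&\le700\,Q_A(1)\int_0^\Lambda e^{\lambda\Lambda/4}\,d\lambda\le\frac{2800}\Lambda\,e^{\Lambda^2/4}Q_A(1).
\end{aligned}
$$
Multiplying by $\Lambda$ gives (2). ∎
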